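\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Optimal Colorings of the Unweighted Max $k$-Cut Game\\ Are 7-Strong Equilibria: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{max $k$-cut game} on a finite, simple, unweighted graph, every vertex picks one of $k$ colors and earns one unit for each neighbor of another color. Garuglieri, Madeo, Mocenni, Palma and Rinaldi showed by a case analysis that optimal colorings are \emph{7-strong equilibria}. We give a short, self-contained proof with no cases. It rests on one inequality: if $q$ players change color at a Nash equilibrium and all of them gain, then the cut value changes by at least $q-q^3/54$, which is positive for $1\le q\le7$. A separate example shows that, for every $k\ge4$, the number 7 cannot be replaced by 8.
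\end{abstract}

\section{Introduction}

The max $k$-cut problem asks for a coloring of the vertices of a graph with $k$ colors in which as many edges as possible have ends of different colors. In the \emph{max $k$-cut game} each vertex chooses for itself and cares only about its own edges. One may think of transmitters, each trying to avoid the frequencies used nearby. No single player can gain by leaving an optimal coloring, but a group of players might. A coloring is a \emph{$q$-strong equilibrium} ($q$-SE) if no group of at most $q$ players has a joint move that benefits each of them, and a \emph{strong equilibrium} (SE) if this holds for all $q$.

Gourv\`es and Monnot \cite{GM1,GM2} studied the game on weighted graphs. There an optimal coloring is an SE when $k=2$ and is always a 3-SE, but it may fail to be a 4-SE when $k\ge3$. For unweighted graphs, Carosi, Fioravanti, Gual\`a and Monaco \cite{CFGM} proved that every optimal coloring is a 5-SE, and conjectured that it is an SE. Garuglieri, Madeo, Mocenni, Palma and Rinaldi \cite{GMMPR} raised 5 to 7; see also \cite{GMMPR2}. Proofs of the full conjecture were announced in \cite{MMPR,PRM}. However, Gogoi \cite{Gogoi} has disproved it for every $k\ge3$, using a coalition of sixteen players.

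The proof in \cite{GMMPR} works with minimal coalitions and sorts them by the sizes of their color classes. It takes the 5-SE result and several further cases from \cite{CFGM}. Five patterns of class sizes are then handled by a table and four more by separate arguments. The last of these lists the graphs with five vertices and seven edges.

\paragraph{Our results}
We prove the 7-SE theorem for all finite simple unweighted graphs and all $k$, without minimal coalitions, case distinctions or any result quoted from the papers above. We keep two elementary observations from \cite{CFGM,GMMPR} and reprove each in a few lines. They reduce the problem to counting the edges inside the coalition that enter the cut. The new step is to glue the color classes of the coalition together at a single vertex. After this, the usual bound on the number of edges of a multipartite graph covers all patterns of class sizes at once, and the number 7 appears as $\lfloor\sqrt{54}\rfloor$. We also show that 7 is best possible for every $k\ge4$.

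Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4, on which the proof does not depend, gives the example with eight players. Section 5 mentions some remaining questions.

\section{Preliminaries}

We use the notation of \cite{GMMPR}. Throughout, $G=(V,E)$ is a finite, simple, undirected and unweighted graph, and $K=\{1,\dots,k\}$ is the set of colors. A \emph{coloring} $\sigma$ gives each player $v\in V$ a color $\sigma_v\in K$. Its \emph{cut} is the set of edges whose ends have different colors, and the \emph{cut value} $S(\sigma)$ is the size of this set. The \emph{payoff} $\mu_v(\sigma)$ is the number of cut edges at $v$. A coloring is \emph{optimal} if it maximizes $S$. We write $\Delta S(\sigma,\gamma)=S(\gamma)-S(\sigma)$.

A nonempty set $C\subseteq V$ \emph{strongly deviates} from $\sigma$ to $\gamma$ if
\[
C=\{v\in V:\gamma_v\ne\sigma_v\}
\qquad\text{and}\qquad
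\mu_v(\gamma)>\mu_v(\sigma)\ \text{ for all }v\in C .
\]
The coloring $\sigma$ is a $q$-SE if no set of at most $q$ players strongly deviates from it. Allowing members who keep their color would give the same notion, since they can be dropped from the coalition. A \emph{Nash equilibrium} (NE) is a 1-SE. A move by a single player changes that player's payoff and the cut value by the same amount, so every optimal coloring is an NE.

Finally, put $K_C(\sigma)=\{\sigma_v:v\in C\}$ and $C_a(\sigma)=\{v\in C:\sigma_v=a\}$, and let
\[
P_C(\sigma,\gamma)=\bigl|\{\{u,v\}\in E:\ u,v\in C,\ \sigma_u=\sigma_v,\ \gamma_u\ne\gamma_v\}\bigr|
\]
be the number of edges inside $C$ that enter the cut when $\sigma$ is replaced by $\gamma$.

\section{Optimal colorings are 7-SE in unweighted graphs}

We begin with the two known observations. The first is \cite[Lemma 1]{GMMPR}. The second is one inclusion of \cite[Proposition 1]{CFGM}, where it is stated for minimal coalitions.

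\begin{lemma}\label{lem:cut}
If $C$ strongly deviates from $\sigma$ to $\gamma$, then $\Delta S(\sigma,\gamma)\ge|C|-P_C(\sigma,\gamma)$.
\end{lemma}

\begin{proof}
Every edge that enters or leaves the cut has an end in $C$. The total gain of $C$ counts such an edge twice if both its ends are in $C$, and once otherwise. Since each member gains at least 1,
\[
|C|\le\sum_{v\in C}\bigl(\mu_v(\gamma)-\mu_v(\sigma)\bigr)
=\Delta S(\sigma,\gamma)+P_C(\sigma,\gamma)-P_C(\gamma,\sigma),
\]
and $P_C(\gamma,\sigma)\ge0$.
\end{proof}

\begin{lemma}\label{lem:colors}
If $C$ strongly deviates from an NE $\sigma$ to $\gamma$, then $\gamma_v\in K_C(\sigma)$ for all $v\in C$.
\end{lemma}

\begin{proof}
Suppose that $\gamma_v\notin K_C(\sigma)$. Then the neighbors of $v$ that have color $\gamma_v$ in $\sigma$ lie outside $C$, so they still have this color in $\gamma$. By switching to $\gamma_v$ alone, $v$ would therefore earn at least $\mu_v(\gamma)>\mu_v(\sigma)$. This is impossible at an NE.
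\end{proof}

The next proposition replaces the case analysis.

\begin{prop}\label{prop:count}
If a coalition $C$ of $q$ players strongly deviates from an NE $\sigma$ to $\gamma$, then $P_C(\sigma,\gamma)\le q^3/54$.
\end{prop}

\begin{proof}
Write $P=P_C(\sigma,\gamma)$ and $|K_C(\sigma)|=s+1$. Then $s<q$, and $s\ge1$ by Lemma \ref{lem:colors}. For $a\in K_C(\sigma)$, let $H_a$ be the graph on $C_a(\sigma)$ formed by the edges inside this set that enter the cut. These $s+1$ graphs are vertex-disjoint and have $q$ vertices and $P$ edges in total. By Lemma \ref{lem:colors}, $\gamma$ is a proper coloring of $H_a$ with colors from the $s$-element set $K_C(\sigma)\setminus\{a\}$.

Choose one vertex in each $H_a$. Rename the $s$ colors as $1,\dots,s$, separately in each $H_a$, so that the chosen vertex has color 1. Now merge the $s+1$ chosen vertices into one. The result is a properly $s$-colored simple graph with $q-s$ vertices and $P$ edges. If its color classes have sizes $x_1,\dots,x_s$, then by the Cauchy--Schwarz inequality
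\[
2P\le(q-s)^2-\sum_{i=1}^s x_i^2\le\Bigl(1-\frac1s\Bigr)(q-s)^2 .
\]
We have $1-1/s\le s/4$, because $(s-2)^2\ge0$. Hence, by the AM--GM inequality,
\[
P\le\frac{2s\,(q-s)(q-s)}{16}\le\frac1{16}\Bigl(\frac{2q}{3}\Bigr)^3=\frac{q^3}{54}.\qedhere
\]
\end{proof}

We obtain \cite[Theorem 2]{GMMPR}, without its minimality hypothesis, and then the main theorem \cite[Theorem 3]{GMMPR}.

\begin{theorem}\label{thm:increase}
If a coalition of $q$ players strongly deviates from an NE $\sigma$ to $\gamma$ on a finite simple unweighted graph, then
\[
\Delta S(\sigma,\gamma)\ge q-\frac{q^3}{54}.
\]
In particular, $\Delta S(\sigma,\gamma)>0$ if $q\le7$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:cut} with Proposition \ref{prop:count}, and note that $7^2<54$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k$, every optimal coloring of the max $k$-cut game on a finite simple unweighted graph is a 7-strong equilibrium.
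\end{theorem}

\begin{proof}
An optimal coloring is an NE. By Theorem \ref{thm:increase}, a strong deviation of at most seven players would lead to a larger cut value, which is impossible.
\end{proof}

\section{An optimal coloring that is not an 8-SE}

For $k\ge4$, no other argument can go beyond seven players. In the following example, a large complete $k$-partite graph confines each member of the coalition to two colors. This device, and the argument that fixes the colors of its parts, come from Gogoi \cite[Section 2]{Gogoi}. The coalition is different from the one used there, and half as large.

\begin{prop}\label{prop:sharp}
For every $k\ge4$ there is a finite simple unweighted graph with an optimal coloring that is not an 8-SE.
\end{prop}

\begin{proof}
Let $C$ be the vertex set of a complete multipartite graph with parts $A_1,A_2,A_3$ of sizes $(n_1,n_2,n_3)=(2,2,1)$ and a fourth part $B=\{b_1,b_2,b_3\}$. Put $A=A_1\cup A_2\cup A_3$. Add a disjoint complete $k$-partite graph whose parts $R_1,\dots,R_k$ have 11 vertices each. Define two colorings by
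\[
\begin{array}{c|ccc}
 & A_i & b_i & R_c\\ \hline
\sigma & 4 & i & c\\
\gamma & i & 4 & c
\end{array}
\]
Join each $v\in C$ to all of $R_c$ for every $c\notin\{\sigma_v,\gamma_v\}$. For $i=1,2,3$, also join each vertex of $A_i$ to $4-n_i$ vertices of $R_i$, and join $b_i$ to one vertex of $R_i$.

Call an edge outside the cut a \emph{conflict}. From $\sigma$ to $\gamma$, the number of conflicts drops from $5-n_i$ to $4-n_i$ at each vertex of $A_i$, and from 1 to 0 at $b_i$. Thus the eight players of $C$ strongly deviate. It remains to prove that $\sigma$ is optimal. It has 11 conflicts, eight inside $A$ and one at each $b_i$.

Suppose that a coloring $\tau$ has at most 10 conflicts. Each $R_c$ is an independent set of size 11, so it contains a vertex $r_c$ that lies on no conflict. The vertices $r_c$ are pairwise adjacent, so after renaming the colors we may assume that $r_c$ has color $c$. No neighbor of $r_c$ has color $c$. It follows that all of $R_c$ has color $c$, and that $\tau_v\in\{\sigma_v,\gamma_v\}$ for every $v\in C$.

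Let $t_i$ be the number of vertices of $A_i$ that have color $i$ in $\tau$, and put $t=t_1+t_2+t_3$ and $e=t_1t_2+t_1t_3+t_2t_3$. There are $8-\sum_i t_i(5-n_i)+e$ conflicts inside $A$, and $\sum_i t_i(4-n_i)$ between $A$ and the sets $R_c$. The vertex $b_i$ lies on $1+t_i$ conflicts if it has color $i$, and on $5-t$ if it has color 4. So the number of conflicts is at least
\[
8-t+e+\sum_{i=1}^3\min\{1+t_i,\,5-t\}=11+e-D,
\]
where $D=\sum_{i=1}^3\max\{0,\,t+t_i-4\}$. For $t\le2$ we have $D=0$. For $t=3$ we have $D\le1<e$, for $t=4$ we have $D=4\le e$, and for $t=5$ we have $D=e=8$. Hence $\tau$ has at least 11 conflicts, a contradiction.
\end{proof}

\section{Conclusions and future developments}

On unweighted graphs, the stability of optimal colorings against seven players follows from a single edge count, and for $k\ge4$ this count gives the exact threshold. Our example needs four colors, so it does not determine the threshold for $k=3$. It also concerns one particular optimal coloring. It does not decide whether every unweighted graph has some optimal coloring that is an SE, or an SE at all; see \cite{Gogoi} for these questions.

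\end{document}
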